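# Differentially Private Modal Regression: Minimax Rates and the Price of Few Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modal regression summarizes a response by the local maxima of its conditional density. Bhattacharjee and Auddy (2026) proposed a private method for it that treats the predictors as public and runs about $\log n$ rounds of noisy ascent, but gave no error bound. We study the best possible accuracy and the number of rounds needed to reach it. We assume a $\beta$-Hölder joint density on a box, $\beta\ge2$, and a fixed number of separated, nondegenerate modal curves that are affine or $s$-Hölder with $s\ge\beta-1$. Rates are for pointwise squared loss, up to logarithmic factors. For $\beta>2$ we find the minimax rate under $(\varepsilon,\delta)$-differential privacy. It is attained in a constant number of rounds, and public predictors do not improve it. For every fixed $T$, we then find the exact error exponent of $T$-round locally private protocols. The same exponent governs central algorithms that release $T$ averages with arbitrarily correlated Gaussian noise, provided each record is used once or the noise level is at least $4T/\sqrt n$. One round is optimal exactly when $s=\beta-1$. For affine curves in dimension $d$ and $\beta>2$, the required number of rounds is $\log d/\log(\beta-1)+O(1)$. For $\beta=2$ and $s>1$, every additional round improves the exponent. In the local model with public predictors, one round is always optimal.

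## 1 Introduction

When a response has several typical values at the same predictor, its conditional mean may describe none of them. Modal regression reports instead the curves traced by the local maxima of the conditional density (Chen et al., 2016). These curves depend on the few observations that lie close to them, which makes them costly to release privately.

Bhattacharjee and Auddy (2026) gave nearly matching upper and lower bounds for private estimation of density modes. They also extended their algorithm to modal regression under the name DP-PMS. It treats the predictors as public, runs about $\log n$ rounds of ascent from several starts, and correlates the Gaussian noise across starts. It is evaluated by simulation only. We ask what accuracy is possible, whether public predictors help, and whether enough starts with correlated noise can replace the iteration.

Let the predictor have dimension $d$, the joint density have smoothness $\beta\ge2$, and the modal curves have smoothness $s\ge\beta-1$. Put $\alpha=1/(\beta-1)$ and $\nu=1/s$, with $\nu=0$ for affine curves. Define

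$$
a_{\rm np}=\frac1{2+3\alpha+d\nu},\qquad a_*=\frac1{1+2\alpha+d\nu},\qquad a_{\rm pub}=\frac1{2+4\alpha+d\nu},
$$

and

$$
a_0=0,\qquad a_t=\min\left\{a_*,\ \frac{2+d(1-\nu)\,a_{t-1}}{2+4\alpha+d\alpha+d\nu}\right\}.\tag{1}
$$

Under the assumptions of Section 4, we prove the following minimax rates for pointwise root mean squared error, up to logarithms in $n$ and $1/\delta$.

| Class of algorithms | Predictors | Rate |
|---|---|---|
| All $(\varepsilon,\delta)$-private algorithms, $\beta>2$ | private or public | $n^{-a_{\rm np}}+(n\varepsilon)^{-a_*}$ |
| $T$ Gaussian noisy averages, each record used once | private | $n^{-a_{\rm np}}+(n\varepsilon)^{-a_T}$ |
| $T$ Gaussian noisy averages, records reused, $\varepsilon\lesssim n^{-1/2}$ | private or public | $n^{-a_{\rm np}}+(n\varepsilon)^{-a_T}$ |
| All $T$-round local protocols | private | $(n\varepsilon^2)^{-a_T/2}$ |
| All $T$-round local protocols | public | $(n\varepsilon^2)^{-a_{\rm pub}}$ |

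The main result is that the sequence (1) is optimal for every fixed $T$. Three ideas lie behind it.

1. **Tubes.** A smooth modal curve is best estimated from the observations in a long, thin tube around it. Parallel tubes are disjoint and can be measured together at no extra privacy cost. Tubes with different slopes cross, and measuring them together requires more noise.
2. **Refinement.** Each round narrows the range of plausible slopes, so the next round can afford thinner tubes.
3. **Nested perturbations.** The hard densities have $T+1$ layers, and each layer determines the position of the next. A protocol that has not learned one layer cannot measure the next accurately. It therefore uncovers at most one layer per round.

**Related work.** Without privacy, our exponent $a_{\rm np}$ gives the familiar rate $n^{-2/(d+7)}$ for $\beta=3$, $s=2$ (Chen et al., 2016), and $n^{-2/7}$ for $\beta=3$ and affine curves (Kemp and Santos Silva, 2012; Yao and Li, 2014). We know of no earlier error rates for private modal regression. When $s=\beta-1$, the first row of the table has the exponents that Bhattacharjee and Auddy obtain for density modes in dimension $d+1$. Its lower bound is a standard coupling argument, as in Karwa and Vadhan (2018). Privacy for responses alone was studied by Chaudhuri and Hsu (2011). For mean regression and classification, Zhao et al. (2025) found that it improves local rates but not central ones, a pattern that reappears here.

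Interaction is known to help in the local model (Kasiviswanathan et al., 2011; Dagan and Feldman, 2020). Butucea et al. (2023) and Acharya et al. (2022) separate noninteractive from interactive protocols for quadratic functionals and sparse means. Joseph et al. (2020) separate consecutive numbers of rounds through pointer chasing. Our result gives the exact minimax exponent for every number of rounds in a classical estimation problem of fixed dimension.

We borrow several tools. Correlated noise calibrated in a reproducing kernel Hilbert space is due to Hall et al. (2013), and we use the exponential kernel, as Bhattacharjee and Auddy do. Edmonds et al. (2020) relate such factorizations to noninteractive local privacy. The cost of crossing geometric queries appears in Muthukrishnan and Nikolov (2012). Our lower bound uses the Fourier computation behind ridgelets (Candès, 1999) and a record-by-record replacement like that of Cheu and Ullman (2021). Nested hard instances also appear in batched optimization (Duchi, Ruan and Yun, 2018).

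**Organization.** Section 2 defines the problem and the privacy models, and Section 3 describes the estimator. Section 4 states the results, and Section 5 discusses their limits. All proofs are in Appendix A.

## 2 Background

### 2.1 Conditional Modes

Let $\mathcal X=[-\frac12,\frac12]^d$ with $d\ge1$, and let $\Omega=\mathcal X\times[-1,1]$. The records $Z_i=(X_i,Y_i)$, $i\le n$, are i.i.d. with density $p$ on $\Omega$. The modal curves $m_1(x)<\dots<m_M(x)$ are the local maximizers of $y\mapsto p(x,y)$.

We use the pointwise loss of Bhattacharjee and Auddy at the center of $\mathcal X$. For a class $\mathcal A$ of estimators and the class $\mathcal P$ of densities defined in Section 4, put

$$
\mathcal R(\mathcal A)=\inf_{\hat y\in\mathcal A}\ \sup_{p\in\mathcal P}\ \mathbb E\min_{j\le M}\,(\hat y-m_j(0))^2 .
$$

This asks for just one mode at one point. Our upper bounds control all curves uniformly in $x$.

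### 2.2 Differential Privacy

Throughout, $0<\varepsilon\le1$.

**Definition 1 (Central privacy).** An algorithm is $(\varepsilon,\delta)$-private if its output laws $P,P'$ on datasets differing in one record satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. With *public predictors*, this is required only for datasets differing in one response.

**Definition 2 (Local protocol).** In each of $T$ rounds, each person $i$ independently publishes a message drawn from a channel $\mathsf C_{t,i}(\cdot\mid Z_i)$, where $\mathsf C_{t,i}(E\mid z)\le e^\varepsilon\mathsf C_{t,i}(E\mid z')$ for all $E,z,z'$. The *noise level* of the protocol is $\sigma=1/(\varepsilon\sqrt n)$.

**Definition 3 (Gaussian protocol).** In each of $T$ rounds, a curator publishes

$$
R_t=\frac1n\sum_{i=1}^n\phi_{t,i}(Z_i)+\sigma G_t .
$$

The maps $\phi_{t,i}$ take values in the unit ball of a Euclidean space of any dimension, and $G_t$ is a fresh standard Gaussian vector. The protocol is *one-pass* if, for each $i$, the map $\phi_{t,i}$ vanishes outside one round fixed in advance.

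In both protocols, the channels or maps may depend on public randomness and on earlier rounds. The estimator is a function of everything published. With *public predictors*, $X_1,\dots,X_n$ are published before the first round.

After centering and whitening, Definition 3 covers any number of averages released with any Gaussian covariance calibrated to their sensitivity. The usual calibration is

$$
\sigma=\frac{2\sqrt{2\log(2/\delta)}}{n\varepsilon}.\tag{2}
$$

DP-PMS adds its noise to a ratio of averages and initializes with the exponential mechanism, so it is not itself a Gaussian protocol. Theorem 4.3 is the lower bound that covers every algorithm with public predictors and private responses.

## 3 Differentially Private Curve Refinement Algorithm

The estimator first separates the curves with a coarse histogram. It then solves local polynomial estimating equations on successively thinner tubes.

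**Scales.** Put $\Delta_0=1$ and, for $1\le t\le T$,

$$
\Delta_t=\max\left\{(\sigma\log n)^{a_t},\ \Big(\frac{\log^2n}{n}\Big)^{a_{\rm np}}\right\}.\tag{3}
$$

Let $h_t=\Delta_t^\alpha$, let $b_t$ be the largest power of two not exceeding $\Delta_t^\nu$, and put

$$
K_t=\max\{1,\ b_t\Delta_{t-1}^{1-\nu}/h_t\}.
$$

Partition $\mathcal X$ into cubes $Q$ of side $b_t$ and center $x_Q$. On $Q$, write $\bar x=(x-x_Q)/b_t$. These partitions are nested.

**Tube statistics.** Let $k=\lceil s\rceil-1$, or $k=1$ for affine curves. Consider polynomials $\pi$ in $\bar x$ of degree at most $k$, with coefficients in $\Delta_t\mathbb Z\cap[-L-1,L+1]$. Here $L$, and $c_0$ below, are the constants of Section 4. Call $\pi$ *admissible* for $(j,Q)$ if

$$
\sup_Q\|\nabla_x(\pi-\hat m_{j,t-1})\|\le C_1\Delta_{t-1}^{1-\nu},
$$

where $\hat m_{j,t-1}$ is the previous estimate and $C_1$ is a large constant.

Fix a smooth function $D$ supported in $[-1,1]$ with $\int u^rD(u)\,du=\mathbf 1\{r=1\}$ for $0\le r\le\lceil\beta\rceil$. For multi-indices $|\gamma|\le k$, define

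$$
F_{Q,\pi,\gamma}(x,y)=\mathbf 1_Q(x)\,\bar x^\gamma\,D\Big(\frac{y-\pi(x)}{h_t}\Big).
$$

The mean of this statistic measures $\partial_yp$ along the graph of $\pi$.

**Correlated noise.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $\bar C(w,w')=e^{-\|w-w'\|}$ on $\mathbb R^{d+1}$. The feature $\phi_t(x,y)$ has one block in $\mathcal H$ for each $(j,Q)$, equal to

$$
\frac{\mathbf 1_Q(x)}{\sqrt{M+1}}\ \bar C\left(\cdot\,,\Big(K_t\bar x,\ \frac{y-\hat m_{j,t-1}(x)}{h_t}\Big)\right).
$$

Its last block is $(M+1)^{-1/2}$ times the indicator vector of a histogram on $\Omega$ with small constant mesh $\rho$. Thus $\|\phi_t\|=1$.

By Lemma 1 below, each admissible tube statistic has the form $F=\langle v,\phi_t\rangle$, and so does each histogram indicator. Project $\phi_t$ onto the span of these finitely many vectors $v$, and append one coordinate to restore unit norm. On a batch $\mathcal B_t$, estimate $\mathbb EF$ in one of two ways.

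- *Gaussian version.* Publish $R_t=n^{-1}\sum_{i\in\mathcal B_t}\phi_t(Z_i)+\sigma G_t$, and put $\hat F=n\langle v,R_t\rangle/|\mathcal B_t|$.
- *Local version.* Person $i\in\mathcal B_t$ publishes a standard Gaussian vector $W_i$ and the sign $B_i$ of $\langle W_i,\phi_t(Z_i)\rangle$, flipped with probability $1/(1+e^\varepsilon)$. Let $\hat F$ be the batch average of $\sqrt{\pi/2}\,\coth(\varepsilon/2)\,B_i\langle v,W_i\rangle$. This is a form of the randomizer of Duchi, Jordan and Wainwright (2018).

> **Algorithm 1 (Private curve refinement).**
> Take $T$ disjoint batches of size $\lfloor n/T\rfloor$, and set $\hat m_{j,0}=0$. For $t=1,\dots,T$:
> 1. Release the estimates $\hat F$ from batch $t$.
> 2. If $t=1$, choose $p^\circ\in\mathcal P$ whose average on each histogram cell is within $\rho$ of the estimated average. Let $m_j^\circ$ be its modal curves.
> 3. For each $(j,Q)$, the *candidates* are the admissible $\pi$ with $\sup_Q|\pi-m_j^\circ|\le c_0/4$. On $Q$, let $\hat m_{j,t}$ be a candidate minimizing $\max_\gamma|\hat F_{Q,\pi,\gamma}|$.
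>
> Return $\hat m_{1,T},\dots,\hat m_{M,T}$. If some choice is impossible, return zero curves.

### 3.1 Example: The First Three Rounds

The table lists the exponents (1) in four cases. In the first, one round is enough. In the last, no fixed number of rounds is enough.

| $\beta$ | Curves | $d$ | $a_1$ | $a_2$ | $a_3$ | $a_*$ |
|---|---|---|---|---|---|---|
| 3 | $s=2$ | 1 | 2/5 | 2/5 | 2/5 | 2/5 |
| 3 | affine | 1 | 4/9 | 1/2 | 1/2 | 1/2 |
| 3 | affine | 12 | 1/5 | 11/25 | 1/2 | 1/2 |
| 2 | affine | 1 | 2/7 | 16/49 | 114/343 | 1/3 |

## 4 Privacy Guarantees and Error Bounds

For $r\ge1$, the bound $\|f\|_{C^r}\le L$ means that all partial derivatives of order at most $\lceil r\rceil-1$ are bounded by $L$, and that those of top order are Hölder with constant $L$ and exponent $r-\lceil r\rceil+1$. The class $\mathcal P$ consists of the densities satisfying the following assumptions.

**Assumption 1 (Density).** $\|p\|_{C^\beta(\Omega)}\le L$, where $\beta\ge2$.

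**Assumption 2 (Separation and curvature).** For each $x$ there are points $-1=z_0<z_1(x)<\dots<z_{2M-1}(x)<z_{2M}=1$, with consecutive gaps at least $c_0$, such that

$$
(-1)^r\,\partial_yp(x,y)\ge c_0\min_{1\le i\le 2M-1}|y-z_i(x)|\qquad\text{for }y\in[z_r,z_{r+1}],\quad 0\le r<2M.
$$

The modal curves are then $m_j=z_{2j-1}$.

**Assumption 3 (Curves).** In the Hölder case, $\|m_j\|_{C^s}\le L$ for all $j$, where $s\ge\beta-1$. In the affine case, each $m_j$ is affine with $\|m_j\|_{C^1}\le L$.

We take $L$ large and $c_0$ small in terms of $M$ and $\beta$, so that $\mathcal P$ contains the base density of Appendix A.3 with room to spare. We assume throughout that

$$
1/n\le\sigma\le(\log n)^{-2}
$$

and that $n$ is sufficiently large. Constants $c,C$, and the threshold on $n$, depend only on $d,\beta,s,M,L,c_0$ and $T$.

### 4.1 Privacy and Sensitivity

The noise in a tube statistic is governed by $K_t$, which counts the distinguishable slopes in each direction.

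**Lemma 1 (Cost of a tube).** If $\pi$ is admissible for $(j,Q)$, then $F_{Q,\pi,\gamma}=\langle v,\phi_t\rangle$ for some $v$ with $\|v\|\le CK_t^{d/2}$.

**Proposition 4.1 (Privacy).** The Gaussian version of Algorithm 1, calibrated by (2), is $(\varepsilon,\delta)$-private. In the local version, each person sends a single $\varepsilon$-private message. Both versions protect predictors and responses.

### 4.2 Error Bounds for Modal Regression

**Theorem 4.2 (Upper bound for $T$ rounds).** For either version of Algorithm 1 and every $p\in\mathcal P$, with probability at least $1-n^{-2}$,

$$
\max_{j\le M}\ \sup_{x\in\mathcal X}|\hat m_{j,T}(x)-m_j(x)|\le C\Delta_T .
$$

The squared left side has expectation at most $C\Delta_T^2$. In the local version, $\Delta_T=(\sigma\log n)^{a_T}$.

Let $T^*=\inf\{T:a_T=a_*\}$.

**Lemma 2 (The exponents).** The sequence $a_t$ increases strictly until it reaches $a_*$. Moreover:

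1. $T^*=1$ if and only if $s=\beta-1$.
2. If $\beta>2$, then $T^*<\infty$. For affine curves and fixed $\beta>2$, $T^*=\log d/\log(\beta-1)+O(1)$ as $d\to\infty$.
3. If $\beta=2$ and $\nu<1$, then $a_T=a_*(1-\theta^T)$ with $\theta=d(1-\nu)/(6+d+d\nu)$. In particular, $T^*=\infty$.

### 4.3 Minimax Lower Bounds

We first allow arbitrary central algorithms.

**Theorem 4.3 (Central privacy).** Let $n\varepsilon\ge1$ and $\delta\le\varepsilon$. Let $\mathcal A$ be the class of $(\varepsilon,\delta)$-private algorithms with public predictors. Then

$$
\mathcal R(\mathcal A)\ge c\,\big(n^{-2a_{\rm np}}+(n\varepsilon)^{-2a_*}\big).
$$

The first term is a lower bound for all estimators.

For $\beta>2$, Theorem 4.2 with $T=T^*$ matches this bound up to logarithms while also protecting the predictors. Our main theorem shows that fewer rounds lose a power of $\sigma$.

**Theorem 4.4 (Lower bound for $T$ rounds).** Fix $T\ge1$, and let $\mathcal A$ be one of the following classes:

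- (a) $T$-round local protocols with private predictors;
- (b) one-pass $T$-round Gaussian protocols with private predictors;
- (c) all $T$-round Gaussian protocols with public predictors, where $\sigma\ge4T/\sqrt n$.

Then

$$
\mathcal R(\mathcal A)\ge c\,\sigma^{2a_T}.
$$

In (a), every person may speak in every round, with budget $\varepsilon$ each time. In (b) and (c), the number of statistics and their noise covariance are unrestricted. Case (c) shows that public predictors do not save rounds for Gaussian protocols at high noise. In the local model they do.

**Proposition 4.5 (Local privacy with public predictors).** For every fixed $T\ge1$, the class $\mathcal A$ of $T$-round local protocols with public predictors satisfies

$$
c\,(n\varepsilon^2)^{-2a_{\rm pub}}\le\mathcal R(\mathcal A)\le C\Big(\frac{\log^2n}{n\varepsilon^2}\Big)^{2a_{\rm pub}}.
$$

For affine curves, $a_{\rm pub}=a_*/2$. One round with public predictors then attains the exponent that takes $T^*$ rounds with private ones.

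## 5 Discussion

In these models, the need for iteration comes from curves that are smoother than the derivative of the density. When $s=\beta-1$, a single release with correlated noise attains the optimal exponent. For smoother curves, the best tubes are longer than they are thick, and their slopes must be learned first.

Several questions remain open. Theorem 4.4 does not cover Gaussian protocols that reuse records or use public predictors when $\sigma<4T/\sqrt n$. Our lower bounds concern pointwise loss, and hence uniform loss; we make no claim about integrated loss. We have not optimized the logarithmic factors. Finally, Algorithm 1 is a theoretical construction: it requires the smoothness parameters and makes no attempt at computational efficiency.

## References

- Acharya, J., Canonne, C., Sun, Z. and Tyagi, H. (2022). The role of interactivity in structured estimation. *COLT*.
- Bhattacharjee, A. and Auddy, A. (2026). Differentially private nonparametric modal learning with applications to regression and clustering. arXiv:2607.29675.
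- Butucea, C., Rohde, A. and Steinberger, L. (2023). Interactive versus noninteractive locally differentially private estimation: two elbows for the quadratic functional. *Ann. Statist.* 51.
- Candès, E. (1999). Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.* 6.
- Chaudhuri, K. and Hsu, D. (2011). Sample complexity bounds for differentially private learning. *COLT*.
- Chen, Y.-C., Genovese, C., Tibshirani, R. and Wasserman, L. (2016). Nonparametric modal regression. *Ann. Statist.* 44.
- Cheu, A. and Ullman, J. (2021). The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*.
- Dagan, Y. and Feldman, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*.
- Duchi, J., Jordan, M. and Wainwright, M. (2018). Minimax optimal procedures for locally private estimation. *JASA* 113.
- Duchi, J., Ruan, F. and Yun, C. (2018). Minimax bounds on stochastic batched convex optimization. *COLT*.
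- Edmonds, A., Nikolov, A. and Ullman, J. (2020). The power of factorization mechanisms in local and central differential privacy. *STOC*.
- Hall, R., Rinaldo, A. and Wasserman, L. (2013). Differential privacy for functions and functional data. *JMLR* 14.
- Joseph, M., Mao, J. and Roth, A. (2020). Exponential separations in local differential privacy. *SODA*.
- Karwa, V. and Vadhan, S. (2018). Finite sample differentially private confidence intervals. *ITCS*.
- Kasiviswanathan, S., Lee, H., Nissim, K., Raskhodnikova, S. and Smith, A. (2011). What can we learn privately? *SIAM J. Comput.* 40.
- Kemp, G. and Santos Silva, J. (2012). Regression towards the mode. *J. Econometrics* 170.
- Muthukrishnan, S. and Nikolov, A. (2012). Optimal private halfspace counting via discrepancy. *STOC*.
- Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
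- Yao, W. and Li, L. (2014). A new regression model: modal linear regression. *Scand. J. Statist.* 41.
- Zhao, P., Ma, C., Shen, L., Wang, S. and Fan, R. (2025). On theoretical limits of learning with label differential privacy. Preprint.

## Appendix A. Proofs

We prove the privacy statements, then the upper bound, then the lower bounds. Two auxiliary proofs come last. We repeatedly use $0\le\nu\le\alpha\le1$ and the following identities, valid when $h=\Delta^\alpha$ and $b=\Delta^\nu$:

$$
h^{\beta-1}=\Delta,\quad b^dh^{\beta+1}=\Delta^{1/a_*},\quad b^dh^{2\beta+1}=\Delta^{1/a_{\rm np}},\quad b^dh^{2\beta+2}=\Delta^{1/a_{\rm pub}}.
$$

The recursion (1) is equivalent to

$$
\frac{a_t}{a_*}+\frac d2\big[(\alpha-\nu)a_t-(1-\nu)a_{t-1}\big]_+=1.\tag{4}
$$

Indeed, the left side is the maximum of two increasing affine functions of $a_t$, and (1) takes the smaller of the two points where they equal one.

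### A.1 Privacy results

**Proof of Lemma 1.** The Fourier transform of $e^{-\|w\|}$ on $\mathbb R^{d+1}$ is proportional to $(1+\|\omega\|^2)^{-(d+2)/2}$. Hence

$$
\|f\|_{\mathcal H}^2\le C\sum_{|\gamma'|\le d+2}\|\partial^{\gamma'}f\|_{L^2}^2.\tag{5}
$$

Use the coordinates $x'=K_t\bar x$ and $u=(y-\hat m_{j,t-1}(x))/h_t$. On $Q$, the statistic equals $(x'/K_t)^\gamma D(u-E(x'))$, where $E=(\pi-\hat m_{j,t-1})/h_t$.

Since the partitions are nested, $E$ is a single polynomial on a cube of side $K_t\ge1$. Admissibility gives $\|\nabla E\|\le C_1$ there. By equivalence of norms on polynomials of bounded degree, all derivatives of $E$ of positive order are bounded by $C$ on the doubled cube.

Fix a smooth $\chi$ with values in $[0,1]$, equal to one on $\mathcal X$ and supported in $[-1,1]^d$. The function

$$
f(x',u)=\chi(x'/K_t)\,(x'/K_t)^\gamma D(u-E(x'))
$$

has bounded derivatives up to order $d+2$, and its support has volume at most $CK_t^d$. By (5), $\|f\|_{\mathcal H}\le CK_t^{d/2}$. Take $v=\sqrt{M+1}\,f$ in block $(j,Q)$ and zero elsewhere, and apply the reproducing property. ∎

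**Proof of Proposition 4.1.** Each record enters one round. In the Gaussian version, that round has Euclidean sensitivity at most $2/n$. Gaussian noise with standard deviation $\sqrt{2\log(2/\delta)}/\varepsilon$ times the sensitivity gives $(\varepsilon,\delta)$-privacy for $\varepsilon\le1$ (Hall et al., 2013). Later rounds are post-processing as far as that record is concerned.

In the local version, $W_i$ is independent of the record. Given $W_i$, the sign $B_i$ is $\varepsilon$-private randomized response. ∎

### A.2 Convergence of the refinement

**Proof of Theorem 4.2.**

*Step 1: the scales.* We claim that

$$
b_t^dh_t^{\beta+1}K_t^{-d/2}\ge c\,\sigma\log n,\qquad nb_t^dh_t^{2\beta+1}\ge c\log^2n.\tag{6}
$$

The second bound follows from (3). Up to constants, the left side of the first is

$$
\Delta_t^{1/a_*}\min\{1,\ \Delta_t^{\alpha-\nu}/\Delta_{t-1}^{1-\nu}\}^{d/2},
$$

which is increasing in $\Delta_t$. If $\Delta_{t-1}=(\sigma\log n)^{a_{t-1}}$, the claim follows from (4) and $\Delta_t\ge(\sigma\log n)^{a_t}$. Otherwise $\Delta_t=\Delta_{t-1}$, so the minimum equals one, and the claim follows from $\Delta_t\ge(\sigma\log n)^{a_*}$.

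*Step 2: accuracy of the statistics.* Condition on the earlier rounds. Round $t$ has at most $n^C$ statistics.

Given the records, $\hat F$ is centered at the batch average of $F$. In the local version this follows from

$$
\mathbb E[B_iW_i\mid Z_i]=\sqrt{2/\pi}\,\tanh(\varepsilon/2)\,\phi_t(Z_i).
$$

In both versions the deviation is sub-Gaussian with scale $C\sigma\|v\|$. For the local version, use $|B_i\langle v,W_i\rangle|=|\langle v,W_i\rangle|$.

If $|\pi|\le1-h_t$ on $Q$, then $|F|\le C$ and $\mathbb EF^2\le Cb_t^dh_t$. Apply Bernstein's inequality, Lemma 1 and a union bound. With probability at least $1-n^{-3}$, every such admissible statistic satisfies

$$
|\hat F-\mathbb EF|\le C\left(\sigma K_t^{d/2}\sqrt{\log n}+\sqrt{\frac{b_t^dh_t\log n}{n}}+\frac{\log n}n\right)\le b_t^dh_t^2\Delta_t .\tag{7}
$$

The last inequality holds for large $n$ by (6). The same union bound shows that all histogram probabilities are estimated within $o(1)$. We work on the intersection of these events over the $T$ rounds.

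*Step 3: separating the curves.* The density $p$ meets the requirement in line 2 of the algorithm, so $p^\circ$ exists. Both densities are Lipschitz, and hence $\|p-p^\circ\|_\infty\le C\rho$. Their $y$-derivatives are Lipschitz in $y$, so a difference quotient with step $\sqrt\rho$ gives $\|\partial_y(p-p^\circ)\|_\infty\le C\sqrt\rho$.

For small $\rho$, Assumption 2 now places each $z_i(x)$ within $c_0/8$ of a zero of $\partial_yp^\circ(x,\cdot)$. Both derivatives have $2M-1$ zeros, separated by $c_0$, so the zeros match in order. Thus $\|m_j-m_j^\circ\|_\infty\le c_0/8$.

Every candidate $\pi$ therefore satisfies $|\pi-m_j|\le3c_0/8$ on $Q$, and (7) applies to it. Assumptions 1 and 2 also give

$$
\partial_yp(x,\pi(x))=-\kappa_\pi(x)\,(\pi(x)-m_j(x)),\qquad c_0\le\kappa_\pi\le L.\tag{8}
$$

*Step 4: one refinement.* Let $\pi^*$ be the Taylor polynomial of $m_j$ at $x_Q$, with coefficients rounded to $\Delta_t\mathbb Z$. On $Q$,

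$$
|\pi^*-m_j|+b_t\|\nabla(\pi^*-m_j)\|\le C\Delta_t .\tag{9}
$$

When $s=1$, gradients are understood almost everywhere.

Suppose that $\pi^*$ is a candidate, and write $\operatorname{av}_Q$ for the average over $Q$. Taylor expansion in $y$ and the moment conditions on $D$ give, for every candidate $\pi$,

$$
\frac{\mathbb EF_{Q,\pi,\gamma}}{b_t^dh_t^2}=\operatorname{av}_Q\big[\bar x^\gamma\,\partial_yp(x,\pi(x))\big]+O(\Delta_t).
$$

By (8) and (9), this is $O(\Delta_t)$ at $\pi^*$. By (7), the minimizer $\hat\pi$ then satisfies

$$
\big|\operatorname{av}_Q[\bar x^\gamma\kappa_{\hat\pi}(\hat\pi-m_j)]\big|\le C\Delta_t\qquad\text{for all }|\gamma|\le k.
$$

Expand $f=\hat\pi-\pi^*$ in monomials. Equivalence of norms gives

$$
c_0\operatorname{av}_Qf^2\le\operatorname{av}_Q[\kappa_{\hat\pi}(\hat\pi-m_j)f]+\operatorname{av}_Q[\kappa_{\hat\pi}(m_j-\pi^*)f]\le C\Delta_t(\operatorname{av}_Qf^2)^{1/2}.
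$$

Using equivalence of norms again, together with (9), we obtain

$$
|\hat m_{j,t}-m_j|\le C_2\Delta_t,\qquad\|\nabla(\hat m_{j,t}-m_j)\|\le C_2\Delta_t^{1-\nu}\qquad\text{on }Q.\tag{10}
$$

The constant $C_2$ does not depend on $C_1$.

*Step 5: induction.* Since $\Delta_1\to0$, (9) gives $|\pi^*-m_j^\circ|\le c_0/4$ in every round. In round one, $\pi^*$ is admissible because its gradient is bounded. In later rounds it is admissible by (9) and by (10) for the previous round, provided $C_1$ is large enough. Hence (10) holds for $t=T$.

The output always lies in $[-1,1]$ and $\Delta_T^2\ge1/n$, which gives the bound in expectation. In the local version, $\sigma\ge n^{-1/2}$ and $a_T/2\le a_{\rm np}$, so the first term in (3) is the larger one. ∎

### A.3 Minimax lower bounds

#### A.3.1 The layered densities

Fix a smooth positive density $p_\star(x,y)=p_\star(y)$ with modes $\mu_1,\dots,\mu_M$. Choose it so that

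$$
p_\star'(\mu_j+u)=-\kappa_0u\qquad\text{for }|u|\le u_0,
$$

where these $M$ windows are disjoint, and so that Assumptions 1 and 2 hold with $L/2$ and $4c_0$. This is possible for large $L$ and small $c_0$.

Let $\psi$ be smooth and supported in $[-u_0/2,u_0/2]$, with $\psi(u)=u$ for $|u|\le u_0/4$. By adjusting $\psi$ on $(u_0/4,u_0/2)$, we arrange that its moments of orders $0,\dots,d$ vanish. Let $\chi$ be the cutoff from Appendix A.1.

In this section the scales are chosen afresh. Given $1\ge\Delta_0\ge\dots\ge\Delta_T>0$, put $h_t=\Delta_t^\alpha$ and $b_t=\Delta_t^\nu$. For $\xi_t=(\xi_t^0,\xi_t')\in[-1,1]^{1+d}$ and a small constant $\eta$, define

$$
g_t(x)=\eta\Delta_t\,\chi(x/b_t)\big(\xi_t^0+\langle\xi_t',x/b_t\rangle\big),\qquad S_t=g_0+\dots+g_t,\qquad S_{-1}=0,
$$

and

$$
q_t(x,y)=\kappa_0\,g_t(x)\,h_t\sum_{j=1}^M\psi\Big(\frac{y-\mu_j-S_{t-1}(x)}{h_t}\Big),\qquad p_t=p_\star+q_0+\dots+q_t .
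$$

Layer $q_t$ lies along the modal curves produced by the earlier layers and moves them by $g_t$.

**Lemma 3 (Membership).** For a small enough constant $\eta$, each $p_t$ belongs to $\mathcal P$, has uniform $X$-marginal, and has modal curves $\mu_j+S_t$.

*Proof.* It suffices to treat $t=T$, since later coefficients may be set to zero. The marginal is uniform because $\int\psi=0$.

We have $\|\nabla^rg_t\|_\infty\le C_r\eta\Delta_tb_t^{-r}$, so $\|g_t\|_{C^s}\le C\eta$. In the affine case, $b_t=1$ and $g_t$ is affine on $\mathcal X$. Thus the curves $\mu_j+S_T$ satisfy Assumption 3.

For $l<t$ we have $b_l\ge\Delta_l$ and $b_l\ge h_t$. Hence $\|\nabla^rS_{t-1}\|_\infty\le C_rh_t^{1-r}$ for $r\ge1$. The chain rule gives $\|\nabla^rq_t\|_\infty\le C_r\eta h_t^{\beta-r}$ for all $r\ge0$, and so $\|q_t\|_{C^\beta}\le C\eta$. This proves positivity and Assumption 1.

For small $\eta$, all layers are supported inside the windows. There,

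$$
\partial_yp_T(x,\mu_j+u)=-\kappa_0u+\kappa_0\sum_{t=0}^Tg_t(x)\,\psi'\Big(\frac{u-S_{t-1}(x)}{h_t}\Big).
$$

Since $|S_T-S_{t-1}|\le C\eta\Delta_t\le u_0h_t/4$, every factor $\psi'$ equals one at $u=S_T(x)$. The derivative therefore vanishes there. Also $\sum_t|g_t|/h_t\le C\eta$, so $\partial_y^2p_T\le-\kappa_0/2$ throughout the windows.

Outside the windows, $p_T=p_\star$, and the distance to the new zeros is at most twice the distance to the old ones. Since $\kappa_0\ge4c_0$ and the zeros move by at most $C\eta$, Assumption 2 holds. ∎

A *single layer at scale $\Delta$* is the case where only one coefficient vector is nonzero. Its perturbation $q$ is bounded by $Ch^\beta$. It is supported on $x\in[-b,b]^d$ and, for each $x$, on a set of $y$ of length at most $Ch$. Therefore

$$
\|q\|_1\le C\Delta^{1/a_*},\qquad\|q\|_2^2\le C\Delta^{1/a_{\rm np}},\qquad\int\Big(\int|q|\,dy\Big)^2dx\le C\Delta^{1/a_{\rm pub}}.\tag{11}
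$$

**Proof of Theorem 4.3.** Compare $p_\star$ with $p_\star+q$, where $q$ is a single layer with $\xi=(1,0)$. Their mode sets at $x=0$ are at distance $\eta\Delta$. By Le Cam's two-point bound, the risk is at least $c\Delta^2$ whenever the output laws are within total variation $1/2$.

For $\Delta=cn^{-a_{\rm np}}$ with small $c$, the sample laws themselves are this close, by (11) and Pinsker's inequality.

For $\Delta=c(n\varepsilon)^{-a_*}$, use the same predictors in both samples and couple the responses maximally. The expected number of differences is at most $n\|q\|_1\le1/(100\varepsilon)$. With probability at least $0.9$, there are $r\le1/(10\varepsilon)$ differences. On such a pair of datasets, group privacy gives $P(E)\le e^{r\varepsilon}P'(E)+re^{r\varepsilon}\delta$. The total variation is thus at most $0.1+(e^{0.1}-1)+0.1e^{0.1}<1/2$. ∎

#### A.3.2 What one round can measure

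Let $\lambda$ be Lebesgue measure on $\Omega$, and let $\lambda_n=n^{-1}\sum_i\delta_{X_i}\otimes dy$.

In case (c), we first replace the protocol by an *idealized* one. In it, $\phi_{t,i}(Z_i)$ is replaced by $\int\phi_{t,i}(X_i,y)\,p(X_i,y)\,dy$. For densities with uniform $X$-marginal, this is the conditional mean given $X_i$.

We will use sequential coupling in the following form. If two processes have the same initial law and transition kernels $\mathsf K_t$ and $\mathsf K_t'$, then

$$
\mathrm{TV}(\text{the two processes})\le\sum_t\mathbb E\,\mathrm{TV}(\mathsf K_t,\mathsf K_t'),\tag{12}
$$

where the history may be drawn from either process.

Under the idealized process, the responses are independent of the transcript given the predictors. Each empirical average is therefore within $n^{-1/2}$ of its conditional mean in expected norm. Shifting a Gaussian vector with covariance $\sigma^2I$ by $w$ changes its law by at most $\|w\|/\sigma$ in total variation. By (12),

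$$
\mathrm{TV}(\text{actual},\text{idealized})\le\frac{T}{\sigma\sqrt n}\le\frac14.\tag{13}
$$

Write $\mathsf K_t(p)$ for the conditional law of round $t$ given the public history, when the density is $p$. In case (c), this refers to the idealized protocol.

**Lemma 4 (A round acts as a bounded feature map).** There is a map $\Phi_t$ from $\Omega$ to the unit ball of a Hilbert space, determined by the public history before round $t$, such that

$$
\mathrm{TV}(\mathsf K_t(p),\mathsf K_t(p'))\le\frac C\sigma\Big\|\int(p-p')\,\Phi_t\,d\lambda\Big\|
$$

for all densities $p,p'$ with uniform $X$-marginal. In case (c), $\lambda$ is replaced by $\lambda_n$.

*Proof.* In case (c), take $\Phi_t(X_i,y)=\phi_{t,i}(X_i,y)$. This is well defined because the predictors are almost surely distinct.

In case (b), the records used in round $t$ are independent of the history. Replace their laws one at a time. Let $\Lambda_{i,z}$ be the likelihood ratio of $N(\phi_{t,i}(z)/n,\sigma^2I)$ with respect to $N(0,\sigma^2I)$. In $L^2$ of the latter law,

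$$
\|\Lambda_{i,z}-1\|^2\le e^{1/(n\sigma)^2}-1\le\frac2{(n\sigma)^2}.
$$

Adding the other records is post-processing. The $i$th replacement therefore costs at most

$$
\Big\|\int(p-p')(z)\,(\Lambda_{i,z}-1)\,dz\Big\|
$$

in total variation. Sum over $i$ and apply Cauchy–Schwarz, with

$$
\Phi_t(z)=n^{-1/2}\bigoplus_i\frac{n\sigma}{\sqrt2}\,(\Lambda_{i,z}-1).
$$

In case (a), fix $z^\circ\in\Omega$. Let $1+r_i(\cdot,z)$ be the density of $\mathsf C_{t,i}(\cdot\mid z)$ with respect to $\mathsf C_{t,i}(\cdot\mid z^\circ)$, so that $|r_i|\le2\varepsilon$. Given the history, the records are independent with densities proportional to $\ell_ip$. Here $\ell_i(z)\in[e^{-T},e^T]$ is the product of the likelihood ratios of person $i$'s earlier messages, and it does not depend on $p$.

The new messages are thus independent, with densities

$$
1+\frac{\int r_i\ell_ip}{\int\ell_ip}\ \ge\ e^{-1}.
$$

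Changing $p$ to $p'$ changes this density by at most

$$
C\Big|\int r_i\ell_i(p-p')\Big|+C\varepsilon\Big|\int\ell_i(p-p')\Big|.
$$

Put $\Phi_{t,i}(z)=c\,\ell_i(z)\,(r_i(\cdot,z)/\varepsilon,\,1)$, viewed in $L^2(\mathsf C_{t,i}(\cdot\mid z^\circ))\oplus\mathbb R$. For small $c$, its norm is at most one. The $\chi^2$ divergence of message $i$ is at most $C\varepsilon^2\|\int(p-p')\Phi_{t,i}\|^2$, and so is its Kullback–Leibler divergence. Sum over $i$ and apply Pinsker's inequality, with $\Phi_t=n^{-1/2}\bigoplus_i\Phi_{t,i}$. ∎

The next lemma is the key estimate. A feature map chosen without knowing $\xi_{t-1}$ captures on average only a fraction $K_t^{-d/2}$ of the mass of layer $t$.

**Lemma 5 (A layer in unknown position).** Suppose $a_T<a_*$. Put $\tau=c_1\sigma$ for a constant $c_1\in(0,1]$, and take $\Delta_t=\tau^{a_t}$. Fix $1\le t\le T$ and all coefficient vectors except $\xi_{t-1}$, which is uniform on $[-1,1]^{1+d}$. Let $\Phi$ take values in the unit ball of a Hilbert space and not depend on $\xi_{t-1}$. Then, for large $n$,

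$$
\mathbb E\Big\|\int q_t\,\Phi\,d\lambda\Big\|\le C\tau ,
$$

where $C$ does not depend on $c_1$. If $\sigma\ge n^{-1/2}$, the same holds with $\lambda_n$. In that case the predictors are i.i.d. uniform and independent of $\xi_{t-1}$, and $\Phi$ may depend on them.

*Proof.* Put $K=b_t\Delta_{t-1}^{1-\nu}/h_t$ and $H=\Delta_{t-1}/h_t$. Since $a_t<a_*$, the bracket in (4) is positive. Hence

$$
H\ge K\ge1,\qquad b_t^dh_t^{\beta+1}K^{-d/2}=\tau.\tag{14}
$$

We have $\chi(x/b_{t-1})=1$ on the support of $g_t$ in $\mathcal X$. This is immediate if $\nu=0$. Otherwise it follows from $b_t\le b_{t-1}/2$, which holds for large $n$ because $a_t>a_{t-1}$.

For the $j$th term of $q_t$, change variables to

$$
x'=x/b_t,\qquad u=(y-\mu_j-S_{t-2}(x))/h_t.
$$

This change does not involve $\xi_{t-1}$, and $dx\,dy=b_t^dh_t\,dx'\,du$. The term becomes

$$
h_t^\beta\,w(x')\,\psi(u-\zeta_0-\langle\zeta,x'\rangle),\qquad\zeta_0=\eta H\xi_{t-1}^0,\quad\zeta=\eta K\xi_{t-1}',
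$$

where $w$ is fixed, bounded and supported in $[-1,1]^d$. The density of $(\zeta_0,\zeta)$ is at most $C/(HK^d)$.

For compactly supported $f\in L^2(\mathbb R^{d+1})$, apply Plancherel's theorem in $\zeta_0$ and substitute $\vartheta=-\omega\zeta$:

$$
\begin{aligned}
\iint\Big|\iint f(x',u)\,\psi(u-\zeta_0-\langle\zeta,x'\rangle)\,dx'du\Big|^2d\zeta_0\,d\zeta
&=\frac1{2\pi}\iint|\hat\psi(\omega)|^2\,|\hat f(-\omega\zeta,\omega)|^2\,d\zeta\,d\omega\\
&=\frac1{2\pi}\iint\frac{|\hat\psi(\omega)|^2}{|\omega|^d}\,|\hat f(\vartheta,\omega)|^2\,d\vartheta\,d\omega\\
&\le C\|f\|_2^2 .
\end{aligned}
$$

The last step uses the vanishing moments of $\psi$.

Let $\mathsf A_\lambda$ be the operator $f\mapsto\int q_tf\,d\lambda$ from $L^2(\lambda)$ to $L^2$ of the law of $\xi_{t-1}$. Put $V=b_t^d\Delta_{t-1}\le1$. Undoing the change of variables, summing over $j$ and using (14) gives

$$
\|\mathsf A_\lambda\|^2\le C\,\frac{h_t^{2\beta}\,b_t^dh_t}{HK^d}=\frac{C\tau^2}{V}.\tag{15}
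$$

For every $\xi_{t-1}$, the layer $q_t$ is supported in the fixed set

$$
U=\{(x,y)\in\Omega:\ \|x\|_\infty\le b_t,\ \min_j|y-\mu_j-S_{t-2}(x)|\le C\Delta_{t-1}\},
$$

and $\lambda(U)\le CV$. Apply (15) to each coordinate of $\Phi\mathbf 1_U$:

$$
\mathbb E\Big\|\int q_t\Phi\,d\lambda\Big\|^2\le\|\mathsf A_\lambda\|^2\,\lambda(U)\le C\tau^2.\tag{16}
$$

This proves the first claim.

For $\lambda_n$, we use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). If $\Gamma$ is a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $B$, then

$$
\mathbb E\|\Gamma\|\le(e-1)\|\mathbb E\Gamma\|+B\log N.
$$

Round $\xi_{t-1}$ to a grid of $N\le Cn^{d+1}$ points, so that $q_t$ changes by at most $1/n$ uniformly. This changes $\|\mathsf A_\lambda\|$ and $\|\mathsf A_{\lambda_n}\|$ by at most $C/n$. After rounding, $\mathsf A_{\lambda_n}\mathsf A_{\lambda_n}^*$ is an average of $n$ independent positive semidefinite matrices. Their mean is $\mathsf A_\lambda\mathsf A_\lambda^*$, and each has trace at most $Ch_t^{2\beta+1}$. Thus

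$$
\mathbb E\|\mathsf A_{\lambda_n}\|^2\le C\Big(\frac{\tau^2}V+\frac{h_t^{2\beta+1}\log n}n+\frac1{n^2}\Big).
$$

The last two terms are $o(\sigma^2)$. This is clear when $\sigma\ge n^{-1/4}$. When $n^{-1/2}\le\sigma<n^{-1/4}$, it holds because $h_t$ is polynomially small in $n$. Hence the right side is at most $C\tau^2/V$ for large $n$.

Now apply the first inequality of (16) with $\lambda_n$, conditionally on the predictors. Since $\mathbb E\lambda_n(U)=\lambda(U)$, Cauchy–Schwarz gives

$$
\mathbb E\Big\|\int q_t\Phi\,d\lambda_n\Big\|\le\big(\mathbb E\|\mathsf A_{\lambda_n}\|^2\big)^{1/2}\lambda(U)^{1/2}\le C\tau.\qquad∎
$$

#### A.3.3 One layer per round

**Proof of Theorem 4.4.** Suppose first that $a_T<a_*$. Use the scales of Lemma 5, and draw $\xi_0,\dots,\xi_T$ independently and uniformly. By Lemma 3, $p_T\in\mathcal P$, and the predictors are independent of the coefficients.

Consider two joint laws of the coefficients and the public history:

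- under $\mathbb P$, round $t$ is drawn from $\mathsf K_t(p_T)$;
- under $\mathbb Q$, round $t$ is drawn from $\mathsf K_t(p_{t-1})$.

Thus $\mathbb P$ describes the protocol run on $p_T$, idealized in case (c).

Under $\mathbb Q$, the history before round $t$ uses only $\xi_0,\dots,\xi_{t-2}$. For every $l\ge t$, the vector $\xi_{l-1}$ is therefore independent of that history and of all the other coefficients. So Lemma 5 applies conditionally to $q_l$ and $\Phi_t$.

Since $p_T-p_{t-1}=\sum_{l\ge t}q_l$, inequality (12) and Lemma 4 give

$$
\mathrm{TV}(\mathbb P,\mathbb Q)\le\frac C\sigma\sum_{t=1}^T\sum_{l=t}^T\mathbb E_{\mathbb Q}\Big\|\int q_l\,\Phi_t\,d\lambda\Big\|\le CT^2c_1,
$$

with $\lambda_n$ in case (c). Choose $c_1$ so that this is at most $1/4$.

Under $\mathbb Q$, the vector $\xi_T$ is independent of the estimator and of the other coefficients. The true modes at the origin are

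$$
m_j(0)=\mu_j+S_{T-1}(0)+\eta\Delta_T\,\xi_T^0 .
$$

A union bound over $j$ gives

$$
\mathbb Q\Big(\min_j|\hat y-m_j(0)|\le\frac{\eta\Delta_T}{4M}\Big)\le\frac14 .
$$

For the actual protocol, the same event has probability at most $3/4$, using (13) in case (c). The Bayes risk is therefore at least $c\Delta_T^2\ge c'\sigma^{2a_T}$.

If $a_T=a_*$, use a single layer $q$ at scale $\Delta=(c_1\sigma)^{a_*}$, with uniform coefficients. Let $\mathbb Q$ use $p_\star$ in every round. By (11), $\mathbb E\|\int q\,\Phi_t\|\le Cc_1\sigma$, with either $\lambda$ or $\lambda_n$. The rest of the argument is unchanged. ∎

### A.4 Proofs of auxiliary results

**Proof of Proposition 4.5.** For the lower bound, compare $p_\star$ with $p_\star+q$ for a single layer with $\xi=(1,0)$, and condition on the predictors. Apply the computation in case (a) of Lemma 4 to the responses. It bounds the Kullback–Leibler divergence in each round by

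$$
C\varepsilon^2\sum_i\Big(\int|q(X_i,y)|\,dy\Big)^2 .
$$

By (11), the expectation of this is at most $Cn\varepsilon^2\Delta^{1/a_{\rm pub}}$. Take $\Delta=c(n\varepsilon^2)^{-a_{\rm pub}}$. The chain rule, Pinsker's inequality and Le Cam's bound finish the argument.

For the upper bound, run one round with $\Delta_1=(\sigma\log n)^{2a_{\rm pub}}$. Replace the tube blocks of the feature by the single block $e^{-|\cdot-y/h_1|}$, keep the histogram block, and normalize.

Since $X_i$ is public, the vector representing $y\mapsto F_{Q,\pi,\gamma}(X_i,y)$ may depend on $i$. It is zero if $X_i\notin Q$. Otherwise it has norm at most $C$, by the one-dimensional form of (5). Apply the local randomizer and use these vectors person by person.

We have $b_1^dh_1^{2\beta+2}\asymp\sigma^2\log^2n$, so the second bound in (6) holds. With probability at least $1-n^{-3}$, every cube contains at most $Cnb_1^d$ predictors. The privacy term in (7) then becomes

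$$
C\sigma b_1^{d/2}\sqrt{\log n}=o(b_1^dh_1^{\beta+1}).
$$

Thus (7) holds, and Steps 3–5 of Appendix A.2 give risk at most $C\Delta_1^2$. ∎

**Proof of Lemma 2.** From (1), $a_1=a_*$ exactly when $\alpha=\nu$. This proves statement 1. Otherwise $\nu<1$, and the affine map in (1) has positive slope

$$
\theta=\frac{d(1-\nu)}{2+4\alpha+d\alpha+d\nu}.
$$

Since $a_1>a_0$, the sequence increases strictly until it is capped at $a_*$.

Suppose $\nu<\alpha<1$. If $a_t<a_*$, then (4) gives

$$
a_t>\frac{1-\nu}{\alpha-\nu}\,a_{t-1}.
$$

This factor exceeds one, so the cap is reached after finitely many steps. In the affine case, the uncapped sequence is $a_1(1+\theta+\dots+\theta^{t-1})$. As $d\to\infty$, we have $a_1\asymp1/d$ and $\theta=(\beta-1)(1+O(1/d))$, while $a_*$ is constant. This proves statement 2.

If $\beta=2$, then $\alpha=1$ and $\theta<1$, and the affine map has fixed point $1/(3+d\nu)=a_*$. Starting from $a_0=0$ gives statement 3. ∎
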